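\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\blf}{\boldsymbol{f}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\du}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}

\begin{document}

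\title[Superquadratic Growth of Navier--Stokes Flows]{Superquadratic Growth of Stationary Navier--Stokes Flows with Blowing and Suction: A Lower Bound for the Energy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast solutions of the two-dimensional stationary Navier--Stokes equations can grow with their Dirichlet input. The energy estimate of Simon and Notsu for the convective outflow condition is linear in the force and quadratic in a Hopf extension of the input. We show that, in general, it cannot be improved to a bound on all solutions that is quadratic in the input itself. On any bounded Lipschitz domain containing a rectangle with two opposite sides on the inlet, we construct smooth flows with input of size $\lambda$ and force of size $\lambda^2$, in any prescribed $C^k$ norm, whose vorticity has $L^2$ norm at least $\lambda^{5/2-\varepsilon}$. We obtain the same growth without any force for the Dirichlet problem on a doubly connected Lipschitz domain that depends on $\varepsilon$. On such domains, boundary velocities of size one sustain steady flows with speed at least $\nu^{-1+\varepsilon}$ and dissipation rate at least $\nu^{-2+\varepsilon}$ as the viscosity $\nu$ tends to zero.
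\end{abstract}

\subjclass[2020]{35Q30, 35B45, 76D05, 76D10}
\keywords{Navier--Stokes equations, convective boundary condition, energy estimate, suction layer}
\maketitle

\section*{Introduction}

Optimization problems governed by the Navier--Stokes equations rely on a priori estimates, both for the existence of states and for bounds on the objective. In \cite{SN1}, Simon, J.S.H. and Notsu, H. maximized the vorticity of a channel flow over the shapes of an obstacle. Their fluid is driven by a force $\blf$ and by an input function $\bg$ on the inlet $\Gamma_{\rm in}$, and it obeys a convective condition from \cite{BF} on the outlet. The analysis rests on the energy estimate of \cite[Theorem 1.2]{SN1},
\begin{equation}
\|\nabla(\bu-\bg)\|_{L^2}\le c(\nu,\Omega)\big(\|\blf\|_{L^2}+(1+\|\bg\|_{H^1})\|\bg\|_{H^1}\big).
\label{EE}\tag{EE}
\end{equation}
In the statement of that theorem, $\bg$ is a given solenoidal extension of the input. In the proof it is replaced by a Hopf extension \cite[Remark 1.5]{SN1}, and the later result \cite[Theorem 3.5]{SN2} is phrased in terms of this extension. Hopf's construction involves a length that is exponentially small in the Reynolds number, so it only gives an exponential bound in terms of the input (see \cite[Section IX.4]{Galdi}). One would like to remove this loss and have \eqref{EE} for every solution, with the given extension.

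The literature suggests that there is room to do so. For unforced flows, a dissipation rate that stays of order one as $\nu\to0$ corresponds to $\|\nabla\bu\|_{L^2}\sim\lambda^{3/2}$ for inputs of size $\lambda$ at fixed viscosity. For smooth tangential data this is an upper bound, by the works of Doering, C.R. and Constantin, P. \cite{DC} and of Wang, X. \cite{Wang}. The same rate is attained by the suction flows of \cite{DSW}, and Yang, J. et al. \cite{YMMV} proved two-sided bounds of this order, on finite time intervals, for flows near a smooth Euler solution with outflow. Hamel's spirals \cite{Hamel} carry an arbitrary circulation outside a porous circle, but their restrictions to a fixed annulus are as large on the outer boundary as inside. We know of no published example, for the Dirichlet or the convective problem on a fixed bounded plane domain, that reaches the exponent $2$.

In this paper we reach every exponent below $5/2$, in two settings. In the first (Theorem \ref{th:channel}), the inlet contains two facing segments, as in a channel whose walls are porous along an arbitrarily short entrance section. We construct smooth solutions with
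\[
\|\bg\|_{C^k}\le\lambda,\qquad \|\blf\|_{C^k}\le\lambda^2,\qquad \|\nabla\times\bu\|_{L^2}\ge\lambda^{5/2-\varepsilon},
\]
whatever the obstacle downstream. Thus \eqref{EE} fails as an a priori estimate for arbitrary extensions, and no exponent below $5/2$ repairs it. In the second (Theorem \ref{th:unforced}), the velocity is prescribed on the whole boundary of a suitable doubly connected domain depending on $\varepsilon$, and the same growth occurs with $\blf=0$. In both cases the input involves blowing and suction. We exhibit one large solution and do not claim that all solutions with the same data are large. An inlet consisting of a single straight segment is not covered.

The mechanism is the same in both settings. A flux of order $R$ enters where an Euler flow of speed $U$ is almost at rest, hence at its stagnation pressure. It leaves where that flow slips along the boundary, through a layer of thickness $1/R$ that dissipates energy at the rate $RU^2$. The layer can be constructed as long as $U\le R^{2-\delta}$, and this produces the exponent $5/2$.

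Several ingredients are known. The leading term of the layer is the classical asymptotic suction profile \cite{SG}; see \cite{TW} for its analysis when $U\sim R$. The Euler flow in the first setting is the vortex row of Mallier, R. and Maslowe, S.A. \cite{MM}, and the flow that we superpose on it was found by Hirota's method \cite{Hirota}. The second setting may be viewed as a bounded counterpart of Hamel's spirals. There we invert the linearized equation with the reciprocal of the vorticity gradient as a weight, a device that goes back to Rayleigh and was used for the hydrostatic equations in \cite{Grenier,MW}. Large irrotational flows were also used recently in \cite{KZ}, to show that a different estimate is sharp.

The paper is arranged as follows. Section \ref{s:prelim} fixes the equations and the notation, and Section \ref{s:layer} constructs the suction layer. The two examples are given in Sections \ref{s:channel} and \ref{s:unforced}. Section \ref{s:conclusion} contains closing remarks, and the Appendix verifies the explicit formulas.

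\section{Preliminaries}\label{s:prelim}

\subsection{Governing equations}
Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain whose boundary is divided into an inlet $\Gamma_{\rm in}$, walls $\Gamma_{\rm w}$, an obstacle boundary $\Gamma_{\rm f}$ and an outlet $\Gamma_{\rm out}$. An \emph{input function} is a solenoidal $\bg\in H^1(\Omega)^2$ that vanishes on $\Gamma_{\rm w}\cup\Gamma_{\rm f}$ and has nonnegative flux through $\Gamma_{\rm out}$. As in \cite{SN1}, we consider
\begin{equation}
\left\{\begin{aligned}
-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla p&=\blf,\quad \dive\bu=0&&\text{in }\Omega,\\
\bu&=\bg&&\text{on }\partial\Omega\setminus\Gamma_{\rm out},\\
-p\bn+\nu\partial_{\bn}\bu&=\tfrac12(\bu\cdot\bn)\bu&&\text{on }\Gamma_{\rm out}.
\end{aligned}\right.
\label{SE}\tag{SE}
\end{equation}
Let $\mathbf V$ be the space of solenoidal $H^1$ fields vanishing on $\partial\Omega\setminus\Gamma_{\rm out}$. A weak solution is a field $\bu\in\bg+\mathbf V$ such that
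\[
\nu(\nabla\bu,\nabla\bphi)_\Omega+((\bu\cdot\nabla)\bu,\bphi)_\Omega-\tfrac12(\bu\cdot\bn,\bu\cdot\bphi)_{\Gamma_{\rm out}}=(\blf,\bphi)_\Omega\qquad\forall\bphi\in\mathbf V.
\]
The following elementary bound will show in which sense our first example is extremal.

\begin{prpstn}\label{pr:upper}
Let $\lambda\ge1$, and suppose that $\bg=0$ on $\Gamma_{\rm out}$, $\|\bg\|_{C^1}\le\lambda$ and $\|\blf\|_{L^2}\le\lambda^2$. Then every weak solution with $\|\bu\|_{L^2}\le\lambda^2$ satisfies $\|\nabla\bu\|_{L^2}\le c(\nu,\Omega)\lambda^{5/2}$.
\end{prpstn}
\begin{proof}
Take $\bphi=\tilde\bu:=\bu-\bg$. The outlet term cancels $((\bu\cdot\nabla)\tilde\bu,\tilde\bu)_\Omega$, so that
\[
\nu\|\nabla\tilde\bu\|_{L^2}^2=(\blf-(\bu\cdot\nabla)\bg,\tilde\bu)_\Omega-\nu(\nabla\bg,\nabla\tilde\bu)_\Omega\le c\lambda^5+c\lambda\|\nabla\tilde\bu\|_{L^2}.\qedhere
\]
\end{proof}

\subsection{Stream functions and notation}
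If $(\bu,p,\blf,\bg)$ solves \eqref{SE} with viscosity $1$, then $(\nu\bu,\nu^2p,\nu^2\blf,\nu\bg)$ solves it with viscosity $\nu$. We therefore take $\nu=1$ in all constructions. Write $\nabla^\perp=(\partial_y,-\partial_x)$ and $\{A,B\}=\nabla^\perp A\cdot\nabla B$. For $\bu=\nabla^\perp\Psi$ we put $\omega=\Delta\Psi=-\nabla\times\bu$. Then
\begin{align}
\bF&:=(\bu\cdot\nabla)\bu-\Delta\bu=\tfrac12\nabla|\bu|^2-\omega\nabla\Psi-\nabla^\perp\omega,\label{F}\\
\cR(\Psi)&:=\partial_yF_1-\partial_xF_2=\{\Psi,\Delta\Psi\}-\Delta^2\Psi.\label{R}
\end{align}
These expressions involve only $\nabla\Psi$, so $\Psi$ may be multivalued.

\medskip
\noindent\textbf{Notation:} All objects below depend on a large parameter $R$, and $\Lambda:=(\log R)^2$. We write $A\preceq B$ if $|A|\le C\Lambda^CB$ for all large $R$. Constants may depend on fixed parameters and on orders of derivatives, but not on $R$. A function is \emph{negligible} if each of its derivatives is $O(R^{-N})$ for every $N$. Note that $e^{-\gamma\Lambda}=O(R^{-N})$ for all $\gamma>0$ and all $N$.

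\section{The Suction Layer}\label{s:layer}

The purpose of this section is to cancel a slip velocity of order $U$ with a suction velocity of order $R$, where $U$ may be almost as large as $R^2$.

Let $I$ be an arc of a fixed compact smooth curve; it may be closed and may depend on $R$. Let $s$ be arclength on $I$ and $t$ the distance from $I$ on the side of the fluid, oriented so that the unit vectors $(\be_s,\be_t)$ form a positive frame. With the smooth metric factor $h=1+O(t)$,
\[
\nabla^\perp\Psi=\Psi_t\,\be_s-h^{-1}\Psi_s\,\be_t,\qquad \Delta=\partial_t^2+h^{-1}h_t\,\partial_t+(h^{-1}\partial_s)^2.
\]
We work in the strip $0\le Y:=Rt\le\Lambda$. Fix $\delta>0$, and let $U\ge R$ and $0<\ell\le1$ satisfy
\[
\mu:=\frac{U}{R^2\ell}\le R^{-\delta}.
\]
In particular $R^{-1}\le(R\ell)^{-1}\le\mu$. We are given a smooth outer stream function $\Psi^E$, an amplitude $a(s)$ and a weight $\varpi(s)$ such that, for all $j\ge0$,
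\begin{itemize}
\item[(A1)] $\nabla^{j+1}\Psi^E\preceq U\ell^{-j}$ in the strip;
\item[(A2)] the outward normal velocity on $I$ is $\partial_s\Psi^E=R\beta(s)$, with $\beta\ge1$ and $\beta^{(j)}\preceq\ell^{-j}$;
\item[(A3)] $0<\varpi\preceq1$ and $a^{(j)}\preceq\ell^{-j}\varpi$.
\end{itemize}
Put $E(s,Y)=\varpi(s)e^{-\beta(s)Y}$, and define two classes of $R$-dependent smooth functions of $(s,Y)$:
\[
\cB=\{\theta:\partial_s^j\partial_Y^i\theta\preceq\ell^{-j}\ \ \forall i,j\},\qquad
\cS=\{\theta:\partial_s^j\partial_Y^i\theta\preceq\ell^{-j}E\ \ \forall i,j\}.
\]
Both are preserved by $\partial_Y$, by $\ell\partial_s$ and by multiplication with elements of $\cB$, and $\cS\subset\cB$.

\begin{lmm}\label{le:layer}
Assume {\rm(A1)--(A3)}. For every $N$ there exists $\theta\in\cS$, vanishing for $s\notin\operatorname{supp}a$, such that $\Theta=\frac UR\theta(s,Rt)$ and $\bu=\nabla^\perp(\Psi^E+\Theta)$ have the following properties:
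\begin{itemize}
\item[1.] $\partial_t\Theta=-Ua$ on $I$;
\item[2.] $\Delta\Theta\in UR\,(a\beta e^{-\beta Y}+\mu\cS)$;
\item[3.] $\bu\cdot\be_s\in U\cB$ and $\bu\cdot\be_t\in-R\beta+R\mu\cB$;
\item[4.] $\cR(\Psi^E+\Theta)-\cR(\Psi^E)\in R^{-N}\cS$.
\end{itemize}
\end{lmm}
\begin{proof}
First let $\theta\in\cS$ be arbitrary. By (A1), (A2) and an integration in $t$, the field $\nabla^\perp\Psi^E$ has property 3, since $U/(R\ell)=R\mu$. The components of $\nabla^\perp\Theta$ lie in $U\cS$ and $R\mu\cS$, so $\bu$ has property 3 as well. Hence
\[
\bu\cdot\nabla=R^2\big(-\beta\partial_Y+\mu(b_1\ell\partial_s+b_2\partial_Y)\big),\qquad \Delta=R^2(\partial_Y^2+\mu\mathcal D),
\]
where $b_1,b_2\in\cB$ are affine in $\theta$, and $\mathcal D$ is a polynomial in $\partial_Y$ and $\ell\partial_s$ with coefficients in $\cB$. Moreover, the components of $\nabla\Delta\Psi^E$ lie in $U\ell^{-2}\cB\subset R^3\mu\cB$. Therefore
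\begin{equation}\label{layereq}
\begin{aligned}
\cR(\Psi^E+\Theta)-\cR(\Psi^E)&=\bu\cdot\nabla\Delta\Theta+\{\Theta,\Delta\Psi^E\}-\Delta^2\Theta\\
&=UR^3\big[-(\partial_Y+\beta)\partial_Y^3\theta+\mu\mathcal N(\theta)\big],
\end{aligned}
\end{equation}
where $\mathcal N$ is the sum of a linear and a quadratic differential operator, given by maps $\cS\to\cS$ and $\cS\times\cS\to\cS$.

For $H\in\cS$ define, at each fixed $s$,
\[
\mathcal JH(Y)=-\int_Y^\Lambda H(Y')\du Y',\qquad \mathcal IH(Y)=\int_0^Ye^{-\beta(Y-Y')}H(Y')\du Y'.
\]
Since $\beta\ge1$ and $Y\le\Lambda$, both operators preserve $\cS$. The operator $\mathcal T=\mathcal J\mathcal I\mathcal J^2$ satisfies $(\partial_Y+\beta)\partial_Y^3\mathcal TH=H$ and $\partial_Y\mathcal TH|_{Y=0}=0$. Set
\[
\theta^0=\frac a\beta e^{-\beta Y}\in\cS,\qquad\theta^{n+1}=\theta^0+\mu\mathcal T\mathcal N(\theta^n).
\]
By induction, $\theta^n-\theta^{n-1}\in\mu^n\cS$. Each $\theta^n$ has properties 1 and 2, and it has the stated support because all operators are local in $s$. For $\theta=\theta^n$, the bracket in \eqref{layereq} equals $\mu(\mathcal N(\theta^n)-\mathcal N(\theta^{n-1}))\in\mu^{n+1}\cS$. Since $U\le R^2$ and $\mu\le R^{-\delta}$, a large fixed $n$ gives property 4.
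\end{proof}

\begin{rmrk}\label{re:cut}
We may multiply $\theta$ by a cutoff in $\cB$ that equals $1$ outside a closed set on which $E\le Ce^{-\Lambda/2}$. The product remains in $\cS$, and by \eqref{layereq} the new residual is negligible on that set. From now on $\Theta$ always includes such a cutoff in $Y$, equal to $1$ for $Y\le\Lambda/2$ and to $0$ near $Y=\Lambda$, and it is extended by zero. The residual in property 4 is then $\preceq R^{k-N}$ in $C^k$.
\end{rmrk}

\section{Failure of the Quadratic Estimate}\label{s:channel}

We impose the following assumption on the inlet:
\begin{equation}
\text{$\Omega$ contains an open rectangle $P$, two opposite sides of which lie in $\Gamma_{\rm in}$.}
\label{Hin}\tag{H$_{\rm in}$}
\end{equation}
For instance, take the channel $(0,2)\times(-\frac12,\frac12)$ and any $x_0\in(0,2)$. Let $\Gamma_{\rm in}$ be the part of its boundary in $\{x<x_0\}$, and remove any Lipschitz obstacle lying in $\{x>x_0\}$.

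\begin{thrm}\label{th:channel}
Suppose that \eqref{Hin} holds, and let $\nu>0$, $k\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $\lambda$ there exist a force $\blf$, an input function $\bg$ and a solution $(\bu,p)$ of \eqref{SE}, all smooth on $\overline\Omega$, such that
\[
\|\bg\|_{C^k}\le\lambda,\quad\|\blf\|_{C^k}\le\lambda^2,\quad\lambda^{2-\varepsilon}\le\|\bu\|_{L^2}\le\lambda^2,\quad\|\nabla\times\bu\|_{L^2}\ge\lambda^{5/2-\varepsilon}.
\]
These functions vanish outside $\overline P$ and near $\partial\Omega\setminus\Gamma_{\rm in}$, and they depend on $\Omega$ only through $P$.
\end{thrm}

Letting $\lambda\to\infty$ gives the following limit on a priori estimates.

\begin{crllr}
Suppose that \eqref{Hin} holds. If for some $c$, $k$ and $\kappa$ all smooth solutions of \eqref{SE} satisfy $\|\nabla\bu\|_{L^2}\le c(1+\|\blf\|_{C^k}+\|\bg\|_{C^k}^\kappa)$, with $\kappa\ge0$, then $\kappa\ge5/2$.
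\end{crllr}

\subsection{A row of vortices with suction at both ends}
We need an Euler flow that crosses $P$ and decays rapidly along it. We also need a solution of the linearized Euler equations that leaves through both sides at every point. They are provided by the next lemma, which is proved in the Appendix. The function $\psi$ is that of \cite{MM}.

\begin{lmm}\label{le:row}
Let $\psi=4\artanh\big(\frac{4\cos5y}{5\cosh4x}\big)$. There exists $w\in C^\infty(\mathbb R^2)$, odd in $y$, such that:
\begin{itemize}
\item[1.] $\Delta\psi=-9\sinh\psi$ and $\Delta w=-9(\cosh\psi)\,w$;
\item[2.] $|\nabla^j\psi|\le C_je^{-4|x|}$ and $|\nabla^jw|\le C_j(1+|x|+|y|)$ for all $j\ge0$;
\item[3.] on each line $y=-m\pi/2$ with $m\equiv1\pmod 4$, we have $\psi=0$, $\psi_y=16\sech4x$ and $1\le w_x\le C$, where $C$ is an absolute constant.
\end{itemize}
\end{lmm}

\subsection{Construction of the flow}
\begin{proof}[Proof of Theorem \ref{th:channel}]
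After a similarity, which changes norms by fixed factors, we may assume that $P=(-4L,4L)\times(-\frac\pi2,\frac\pi2)$ and that its horizontal sides lie in $\Gamma_{\rm in}$. Put $\delta=\varepsilon/5$ and $U=R^{2-\delta}$, and define $R$ by $\lambda=R^{1+\delta}$.

\smallskip
\noindent\textit{Step 1:} The outer flow.

Choose $m\equiv1\pmod4$ in $[\Lambda,\Lambda+4]$, and set $\psi_m=m^{-1}\psi(mx,my)$ and $w_m=m^{-1}w(mx,my)$. Every derivative of these functions is $\preceq1$ on $P$, and $\psi_m$ is negligible on $|x|\ge L$. By Lemma \ref{le:row}(1),
\begin{equation}\label{euler}
\{\psi_m,\Delta\psi_m\}=0,\qquad\{\psi_m,\Delta w_m\}+\{w_m,\Delta\psi_m\}=0.
\end{equation}
Let $\chi(x)\ge0$ be a smooth even cutoff, equal to $1$ on $[-2L,2L]$ and supported in $[-3L,3L]$. Define
\[
\Psi^E=\chi\,(U\psi_m+Rw_m).
\]
The terms of $\cR(\Psi^E)$ with factors $U^2$ and $UR$ vanish on $|x|\le2L$ by \eqref{euler}, and they are negligible elsewhere. The other terms carry the factors $R^2$, $U$ or $R$. Hence $\|\cR(\Psi^E)\|_{C^k}\preceq R^2$.

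\smallskip
\noindent\textit{Step 2:} The layers.

On the part $|x|\le2L$ of each horizontal side we apply Lemma \ref{le:layer} with $\ell=\varpi=1$, $a=\chi(2x)\partial_t\psi_m$ and $N=k$. Here $\mu=R^{-\delta}$. Assumption (A2) holds on the lower side by Lemma \ref{le:row}(3), and on the upper side because $w$ is odd in $y$. Let $\Psi$ be the sum of $\Psi^E$ and the two correctors, and let $\bu=\nabla^\perp\Psi$. By Remark \ref{re:cut},
\begin{equation}\label{res}
\|\cR(\Psi)\|_{C^k}\preceq R^2.
\end{equation}

\smallskip
\noindent\textit{Step 3:} The input, the force and the pressure.

On the horizontal sides,
\[
\Psi=R\chi w_m+\tfrac UR\theta(s,0),\qquad\partial_t\Psi=R\chi\,\partial_tw_m+U\big(\chi(x)-\chi(2x)\big)\partial_t\psi_m.
\]
The last term is negligible and $U/R\le R$, so all $x$-derivatives of these data are $\preceq R$. Let $\Psi_g$ be the cubic polynomial in $y$ with the same data, and put $\bg=\nabla^\perp\Psi_g$. Then $\bg=\bu$ on $\partial P$ and $\|\bg\|_{C^k}\preceq R$.

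With $\bF$ as in \eqref{F}, define $\blf=(f_1,0)$ by
\[
f_1(x,y)=\int_0^y\cR(\Psi)(x,y')\du y'+\alpha\chi(x),\qquad\alpha\int\chi\du x=\int F_1(x,0)\du x.
\]
By \eqref{R}, $\blf-\bF=\nabla p$ in $P$ for some smooth $p$. This function is constant on each of the two components of $\{|x|\ge3L\}$. The choice of $\alpha$ makes the two constants equal, and we take them to be zero.

On $y=0$ the correctors vanish, and $\Psi$ and $\omega$ are even in $x$ because $\chi w_m$ is odd in $y$. Hence $\int\omega\Psi_x\du x=0$ there, and \eqref{F} gives $\int F_1\du x=-\int\omega_y\du x\preceq U$. Together with \eqref{res}, this yields $\|\blf\|_{C^k}\preceq R^2$.

All four functions vanish for $|x|\ge3L$. Extended by zero, they solve \eqref{SE}, and $\bg$ is an input function with zero net flux.

\smallskip
\noindent\textit{Step 4:} The size of the flow.

By Lemmata \ref{le:layer}(2) and \ref{le:row}(3), and since $\Delta\Psi^E\preceq U$, we have $|\omega|\ge cUR$ for $|x|\le1/m$ and $0\le t\le1/R$. Thus $\|\omega\|_{L^2}\ge cU(R/m)^{1/2}$. The square $|x|,|y|\le1/m$ gives $\|\bu\|_{L^2}\ge cU/m$, while $\bu\preceq U$ everywhere. Since $m\preceq1$, $(2-\varepsilon)(1+\delta)<2-\delta$ and $(\frac52-\varepsilon)(1+\delta)<\frac52-\delta$, all the stated bounds hold for large $R$.
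\end{proof}

\begin{rmrk}
(i) Since $(\bu,p)$ vanishes near the outlet, it also satisfies the do-nothing, the directional do-nothing and the homogeneous Dirichlet conditions there. In the channel above, it is a state for all obstacles in $\{x>x_0\}$ at once.

(ii) These flows satisfy the hypotheses of Proposition \ref{pr:upper}. Within that class, $5/2$ is therefore the exact exponent.

(iii) The construction needs two facing sides. For a smooth steady Euler flow in a half-plane, tangent to the boundary and with compactly supported velocity and pressure, Bernoulli's law gives $p=-\frac12|\bu|^2$ on the boundary. The balance of normal momentum gives $\int p=0$ there, so such a flow cannot slip.
\end{rmrk}

\section{Flows without External Force}\label{s:unforced}

In this section we take $\Gamma_{\rm in}=\partial\Omega$ and show that the growth does not depend on the presence of a force.

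\begin{thrm}\label{th:unforced}
For every $\varepsilon\in(0,1)$ there exists a bounded, doubly connected Lipschitz domain $\Omega$ with the following property. For each $\nu>0$ and all sufficiently large $\lambda$, the equations
\[
-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla p=0,\qquad\dive\bu=0\quad\text{in }\Omega
\]
have a solution $(\bu,p)\in H^2(\Omega)^2\times H^1(\Omega)$ such that
\[
\|\bu\|_{H^1(\partial\Omega)}\le\lambda,\qquad\|\bu\|_{L^2(\Omega)}\ge\lambda^{2-\varepsilon},\qquad\|\nabla\times\bu\|_{L^2(\Omega)}\ge\lambda^{5/2-\varepsilon}.
\]
\end{thrm}

The boundary norm used here controls the $L^\infty$ and $H^{1/2}$ norms. The flux through each boundary component will be nonzero. Applying the theorem with $\varepsilon/2$, viscosity $1$ and $\lambda=1/\nu$, and then rescaling, gives the following.

\begin{crllr}\label{co:inviscid}
For every $\varepsilon\in(0,1)$ there is a bounded, doubly connected Lipschitz domain on which, for all small $\nu$, some unforced steady flow satisfies
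\[
\|\bu\|_{H^1(\partial\Omega)}\le1,\qquad\|\bu\|_{L^2(\Omega)}\ge\nu^{-1+\varepsilon},\qquad\nu\|\nabla\times\bu\|_{L^2(\Omega)}^2\ge\nu^{-2+\varepsilon}.
\]
\end{crllr}

\subsection{The domain and an approximate solution}
Fix an integer $m$ with $\delta:=1/(m-1)\in(0,\varepsilon/20]$, and set
\[
\ell=R^{-\delta},\qquad U=R^{2-2\delta},\qquad\mu=R^{-\delta},\qquad\lambda=R^{1+7\delta}.
\]
Write $z=x+iy$ and $r=|z|$. Let $\Omega_0$ be a bounded convex domain that coincides with the sector $|\arg z|<\pi/(2m)$ near the origin and has smooth boundary elsewhere. Fix $z_0\in\Omega_0$, and let $\Omega=\Omega_0\setminus\overline B$, where $B$ is a small disc centered at $z_0$. Consider the potential flow
\[
\bv_\ell=\nabla\big(C_1\log|z+\ell^3|-C_2x-\log|z-z_0|\big),
\]
and let $\bv_0$ be the same expression with $\ell=0$.

We choose $C_1$, $C_2$ and $B$ so that
\begin{equation}\label{out}
\bv_0\cdot\bn\ge2\quad\text{on }\partial\Omega\setminus\{0\}.
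\end{equation}
By convexity, $z\cdot\bn\ge0$ on $\partial\Omega_0$, with equality only on the two sides of the sector. On those sides $-n_1=\sin\frac\pi{2m}>0$. Thus a large $C_2$, followed by a large $C_1$, gives \eqref{out} on $\partial\Omega_0$. Taking $B$ small then gives it on $\partial B$.

Let $\psi$ now denote the harmonic function in $\Omega$ equal to $0$ on $\partial\Omega_0$ and to $1$ on $\partial B$. By Hopf's lemma, its inward normal derivative $b=\partial_t\psi$ has no zeros away from the vertex. Repeated odd reflection extends $\psi$ harmonically to a neighborhood of the vertex, with leading term $c_1\operatorname{Re}z^m$, and $c_1>0$ because $\psi>0$ in $\Omega$. On each side near the vertex, $b$ is therefore $r^{m-1}$ times a smooth positive function.

For a parameter $\omega_0\in[-1,1]$, define the multivalued function $\Psi^E$ by
\[
\nabla^\perp\Psi^E=U\nabla^\perp\psi+R\bv_\ell+\tfrac14\omega_0\nabla^\perp|z|^2.
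\]
Then $\Delta\Psi^E=\omega_0$, so $\cR(\Psi^E)=0$. The parameter will be used to make the pressure single-valued, and all estimates below are uniform in it.

We apply Lemma \ref{le:layer} on both components of $I=\partial\Omega\cap\{r\ge\ell\}$. For $r\ge\ell$ we have
\[
|\nabla^j\bv_\ell|\le C_j\ell^{-1-j},\qquad|\nabla^j(\bv_\ell-\bv_0)|\le C_j\ell^{1-j},
\]
and $\bv_0\cdot\bn$ is smooth up to the vertex along each side. With \eqref{out}, this gives (A1) and (A2), and $1\le\beta\le C$. Let $\rho$ be a smooth nonincreasing function equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Then (A3) holds for
\[
a=b\,e^{-\Lambda\rho(r/\ell)},\qquad\varpi=|a|.
\]

Take $N=21$. As allowed by Remark \ref{re:cut}, multiply the corrector by a cutoff $\chi(s)\in\cB$ that vanishes for $r\le2\ell$ and equals $1$ for $r\ge3\ell$. Denote the result by $\Theta$, and put
\[
\Psi^a=\Psi^E+\Theta,\qquad\bu^a=\nabla^\perp\Psi^a,\qquad\omega^a=\omega_0+\Delta\Theta.
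\]
The field $\bu^a$ is smooth on $\overline\Omega$, and for large $R$,
\begin{equation}\label{approx}
\|\cR(\Psi^a)\|_{L^\infty}\le R^{-20},\qquad\bu^a\preceq U,\qquad\|\bu^a\|_{W^{1,\infty}(\partial\Omega)}\preceq R\ell^{-6}.
\end{equation}
To see the last bound, note that on $\partial\Omega$,
\[
\bu^a=U(b-\chi a)\be_s-\tfrac UR\partial_s(\chi\theta)\,\be_t+R\bv_\ell+\tfrac14\omega_0\nabla^\perp|z|^2.
\]
The first term is supported in $r\le4\ell$, and it and its derivative are $\preceq U\ell^{m-2}\le R/\ell$. The second term and its derivative are $\preceq R\ell^{-2}$, and $\|\bv_\ell\|_{C^1}\le C\ell^{-6}$.

\subsection{The linearized vorticity equation}
For $\xi\in H_0^1(\Omega)$, let $\varphi\in H_0^1(\Omega)$ solve $\Delta\varphi=\xi$. Elliptic regularity, with odd reflection near the vertex, gives $\|\varphi\|_{H^3}\le C\|\xi\|_{H^1}$. We have
\begin{equation}\label{nonlin}
\cR(\Psi^a+\varphi)=\cR(\Psi^a)+\mathcal L\xi+\{\varphi,\xi\},\qquad\mathcal L\xi:=-\Delta\xi+\bu^a\cdot\nabla\xi+\{\varphi,\omega^a\}.
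\end{equation}
No condition is imposed on $\partial_{\bn}\varphi$, since a small change of the boundary velocity is harmless.

\begin{lmm}\label{le:linear}
For large $R$, the operator $\mathcal L:H_0^1(\Omega)\to H^{-1}(\Omega)$ is invertible, and $\|\mathcal L^{-1}\|\le CR^5$.
\end{lmm}
\begin{proof}
Since $\mathcal L$ is a compact perturbation of $-\Delta$, it suffices to prove the a priori bound.

\smallskip
\noindent\textit{Step 1:} The weight.

Let $\varsigma=-\operatorname{sgn}b$, which is constant on each component of $I$. Put $Z=\varsigma\,\partial_t\omega^a/(UR^2)$ in the strips and $Z=0$ elsewhere. Then $Z$ is smooth, and it belongs to $\cS$ in the strips. Let $G$ be the part of the strips where $E\ge R^{-20}$. All cutoffs equal $1$ near $G$, so Lemma \ref{le:layer}(2) gives, uniformly on $G$,
\begin{equation}\label{Z}
Z=(1+o(1))\beta^2E,\qquad\partial_tZ=-(1+o(1))R\beta Z,\qquad\partial_sZ\preceq Z/\ell.
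\end{equation}
Outside $G$ we have $Z\preceq R^{-20}$ and $\nabla Z\preceq R^{-19}$. Define
\[
W=\frac1{Z+R^{-10}},\qquad\sigma=WZ=1-R^{-10}W.
\]
Then $c\le W\le2R^{10}$ in $\Omega$, $WE\le C$ in the strips, and $0<\sigma<1$ on $G$. Finally, let
\[
q=W^{1/2}\xi,\qquad\cQ^2=\int_\Omega|\nabla q|^2+R^2\int_G\sigma q^2.
\]

\smallskip
\noindent\textit{Step 2:} Diffusion and transport.

Since $\dive\bu^a=0$ and $\xi\in H_0^1(\Omega)$, integration by parts gives
\[
\langle-\Delta\xi+\bu^a\cdot\nabla\xi,W\xi\rangle=\int_\Omega|\nabla q|^2+\mathcal Vq^2,\qquad\mathcal V=-\tfrac12\bu^a\cdot\nabla\log W-\tfrac14|\nabla\log W|^2.
\]
On $G$, \eqref{Z} yields $\partial_t\log W=(1+o(1))R\beta\sigma$ and $\partial_s\log W\preceq\sigma/\ell$. By Lemma \ref{le:layer}(3), and since $U/\ell=\mu R^2$,
\[
\mathcal V=R^2\beta^2\sigma\big(\tfrac12-\tfrac14\sigma+o(1)\big)\ge\tfrac15R^2\sigma\quad\text{on }G.
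\]
Outside $G$ we have $\nabla\log W\preceq R^{-9}$, and hence $\mathcal V\preceq R^{-7}$. By Poincar\'e's inequality,
\begin{equation}\label{coercive}
\langle-\Delta\xi+\bu^a\cdot\nabla\xi,W\xi\rangle\ge\tfrac16\cQ^2.
\end{equation}

\smallskip
\noindent\textit{Step 3:} The term $\{\varphi,\omega^a\}$.

Let $d$ be the distance to $\partial\Omega$. We have $\xi^2=(Z+R^{-10})q^2$, and on $G$ we have $Z\le C\sigma$ and $d\le\Lambda/R$. Consequently,
\begin{equation}\label{small}
\|\xi\|_{L^2}\le CR^{-1}\cQ,\qquad\|\nabla\varphi\|_{L^2}\le C\|d\,\xi\|_{L^2}\preceq R^{-2}\cQ.
\end{equation}
Here we used $\|\nabla\varphi\|_{L^2}^2=-\int\varphi\xi$ and Hardy's inequality $\|\varphi/d\|_{L^2}\le C\|\nabla\varphi\|_{L^2}$.

By cutting off $\varsigma\be_s$ at the scale $\ell$, choose a smooth field $\bX$ that is tangent to $\partial\Omega$, vanishes near the vertex, equals $\varsigma\be_s$ on the support of $\Theta$, and satisfies $|\bX|\le1$ and $|\nabla\bX|\le C/\ell$. Then
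\[
\int_\Omega\{\varphi,\omega^a\}W\xi=\int_{\operatorname{supp}\Theta}h^{-1}\,\partial_t\varphi\,(W\partial_s\omega^a)\,\xi-UR^2\int_\Omega(\bX\cdot\nabla\varphi)\big(\Delta\varphi-R^{-10}W\xi\big).
\]
Since $W\partial_s\omega^a\preceq UR/\ell$, the first integral is $\preceq\mu\cQ^2$ by \eqref{small}. Next, $\bX\cdot\bn$ and $\bX\cdot\nabla\varphi$ vanish on $\partial\Omega$, so
\[
\int_\Omega(\bX\cdot\nabla\varphi)\Delta\varphi=\int_\Omega\tfrac12(\dive\bX)|\nabla\varphi|^2-\nabla\varphi\cdot(\nabla\bX)\nabla\varphi\preceq\ell^{-1}R^{-4}\cQ^2.
\]
After multiplication by $UR^2$, this is again $\preceq\mu\cQ^2$. Lastly, $R^{-10}W|\xi|\le2R^{-5}|q|$, so the remaining term is $\preceq UR^{-5}\cQ^2$. All three terms are thus $o(1)\cQ^2$.

\smallskip
\noindent\textit{Step 4:} The bound on the inverse.

By \eqref{coercive} and Step 3, $\langle\mathcal L\xi,W\xi\rangle\ge\frac17\cQ^2$. The bounds in Step 2 also give $\|q\nabla\log W\|_{L^2}\le C\cQ$. Hence $\|\xi\|_{H^1}\le C\cQ$ and $\|W\xi\|_{H^1}\le CR^5\cQ$, and therefore $\|\xi\|_{H^1}\le CR^5\|\mathcal L\xi\|_{H^{-1}}$.
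\end{proof}

\subsection{The exact solution}
\begin{proof}[Proof of Theorem \ref{th:unforced}]
Since $\|\nabla\varphi\|_{L^\infty}\le C\|\xi\|_{H^1}$, the term $\{\varphi,\xi\}$ comes from a bounded bilinear map $H_0^1\times H_0^1\to L^2$. By \eqref{approx} and Lemma \ref{le:linear}, the map
\[
\xi\mapsto-\mathcal L^{-1}\big(\cR(\Psi^a)+\{\varphi,\xi\}\big)
\]
is a contraction of the ball $\|\xi\|_{H^1}\le R^{-14}$. For fixed $R$ it depends continuously on $\omega_0$, and so does its fixed point. By \eqref{nonlin}, the field $\bu=\bu^a+\nabla^\perp\varphi\in H^2(\Omega)^2$ solves the vorticity equation with $\omega=\omega^a+\xi$. It is smooth in $\Omega$ by interior regularity, and the field $\bF\in L^2(\Omega)^2$ of \eqref{F} is curl free.

It remains to make $\bF$ a gradient. Fix an annulus centered at $z_0$ whose closure lies in $\Omega$. For large $R$ it avoids the strips, so $\omega=\omega_0+\xi$ there. The flux of $\bu$ through each circle $\Sigma$ of the annulus is $-2\pi R$. By \eqref{F}, the circulation of $\bF$ along $\Sigma$ is
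\[
\int_\Sigma(\nabla\omega-\omega\bu)\cdot\bn\du s=2\pi R\omega_0+\int_\Sigma(\nabla\xi-\xi\bu)\cdot\bn\du s,
\]
where $\bn$ points away from $z_0$. This quantity does not depend on $\Sigma$. Averaging over the circles shows that the last integral is $\preceq U\|\xi\|_{H^1}=o(1)$. The circulation is therefore a continuous function of $\omega_0$ with opposite signs at $\omega_0=\pm1$. At one of its zeros, $\bF=-\nabla p$ with $p\in H^1(\Omega)$.

By \eqref{approx} and the trace theorem, $\|\bu\|_{H^1(\partial\Omega)}\preceq R\ell^{-6}$, which is $o(\lambda)$. On a fixed interior disc we find $\|\bu\|_{L^2}\ge cU$. Lemma \ref{le:layer}(2) along $\partial B$ gives $\|\omega\|_{L^2}\ge cUR^{1/2}$. Since $\delta\le\varepsilon/20$, we have $(2-\varepsilon)(1+7\delta)<2-2\delta$ and $(\frac52-\varepsilon)(1+7\delta)<\frac52-2\delta$. This proves the theorem.
\end{proof}

\section{Conclusion}\label{s:conclusion}

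We have shown that the passage to a Hopf extension in \eqref{EE} cannot be removed in general. A bound that is linear in the force, polynomial in the input and valid for all solutions must have degree at least $5/2$ on every domain satisfying \eqref{Hin}. Table \ref{tab} restates the results for data of size one and small viscosity.

\begin{table}[h]
\caption{Dissipation rate $\nu\|\nabla\bu\|_{L^2}^2$ of steady flows with data of size one.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Setting & Force & Dissipation rate\\
\hline
Smooth tangential Dirichlet data \cite{DC,Wang} & none & $O(1)$, all solutions\\
\hline
Laminar shear flow with uniform suction \cite{DSW} & none & of order $1$\\
\hline
Convective outlet, \eqref{Hin} (Theorem \ref{th:channel}) & bounded in $C^k$ & $\ge\nu^{-2+\varepsilon}$, some solution\\
\hline
Dirichlet problem, domain of Corollary \ref{co:inviscid} & none & $\ge\nu^{-2+\varepsilon}$, some solution\\
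\hline
\end{tabular}
\end{table}

Two questions are not settled here. The first is whether $5/2$ remains an upper bound without the restriction on the kinetic energy in Proposition \ref{pr:upper}. The second is whether superquadratic growth can occur when the inlet is a single straight segment, as in the computations of \cite{SN1}.

\appendix
\section{}

\noindent\textit{Proof of Lemma \ref{le:row}.}
Let $S=\sech4x$, $T=\tanh4x$, $\phi=\frac45S\cos5y$ and $\eta=\frac45S\sin5y$. Then
\[
\phi_x=-4T\phi,\qquad\phi_y=-5\eta,\qquad\eta_y=5\phi,\qquad25(\phi^2+\eta^2)=16S^2.
\]
It follows that $\Delta\phi=-(9+32S^2)\phi$ and $|\nabla\phi|^2=16S^2(1-\phi^2)-9\phi^2$. Hence $\psi=4\artanh\phi$ satisfies
\[
\Delta\psi=4\,\frac{(1-\phi^2)\Delta\phi+2\phi|\nabla\phi|^2}{(1-\phi^2)^2}=-\frac{36\phi(1+\phi^2)}{(1-\phi^2)^2}=-9\sinh\psi.
\]

Next put
\[
K=\frac1{1-\phi^2},\qquad A=34-18K,\qquad H=\log\big(\cosh^24x-\tfrac{16}{25}\cos^25y\big),
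\]
and define
\begin{equation}\label{w}
w=\tfrac34\operatorname{Im}\Big[e^{3iy}\big(x(A+3iH_y)-H_x\big)\Big]+\tfrac32(x\psi_y-y\psi_x).
\end{equation}
The function $w$ is odd in $y$, and item 2 follows from $|\phi|\le\frac45$. The last term of \eqref{w} solves the linearized equation by rotation invariance.

For the first term, note that $\cosh\psi-1=8K(K-1)$. With $\mathcal M=\Delta+72K(K-1)$, we thus have $(\Delta+9\cosh\psi)(e^{3iy}v)=e^{3iy}(\mathcal Mv+6iv_y)$ for any $v$. It is therefore enough to check that
\begin{equation}\label{three}
\mathcal MH_x=2A_x,\qquad\mathcal MH_y=-2A_y,\qquad\mathcal MA=18H_{yy}.
\end{equation}
Since $K=e^{-H}\cosh^24x$ and $K-1=\phi^2K=\frac{16}{25}e^{-H}\cos^25y$, we have
\[
K_x=-(K-1)H_x,\qquad K_y=-KH_y,\qquad H_x=8TK,\qquad H_y=10\phi\eta K.
\]
Differentiating once more gives
\[
H_{xx}=32S^2K(2K-1)-64K(K-1),\qquad H_{yy}=100K(K-1)-32S^2K(2K-1),
\]
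so that $\Delta H=36K(K-1)$. The first two identities in \eqref{three} follow:
\begin{align*}
\mathcal MH_x&=36(2K-1)K_x-72KK_x=-36K_x=2A_x,\\
\mathcal MH_y&=36(2K-1)K_y-72(K-1)K_y=36K_y=-2A_y.
\end{align*}
For the third, we compute
\[
(K-1)H_x^2+KH_y^2=K^2(K-1)(64T^2+100\eta^2)=K(K-1)(100-36K),
\]
and therefore
\[
\Delta K+H_{yy}=(K-1)H_x^2+KH_y^2-(K-1)\Delta H=4K(K-1)A.
\]
Thus $\mathcal MA=-18\Delta K+72K(K-1)A=18H_{yy}$, and item 1 is proved.

On $y=-m\pi/2$ with $m\equiv1\pmod4$, we have $\cos5y=0$, $\sin5y=-1$ and $e^{3iy}=i$. There $\psi=0$, $\psi_y=16S$ and $K=1$. With $X=4x$, formula \eqref{w} becomes $w=3(X-2T+2XS)$, and so
\[
w_x=12\big(1+2S(1-S)-2XST\big).
\]
This function is bounded. The inequality $\cosh X\ge1+X^2/2$ gives $X^2S^2\le2S(1-S)\le\frac12$. Hence
\[
w_x\ge12\,(1-|X|S)^2\ge12\,(1-2^{-1/2})^2>1,
\]
which proves item 3. \qed

\end{document}
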